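\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\tp{^{\rm T}}
\def\cX{\mathcal X}\def\cY{\mathcal Y}\def\cZ{\mathcal Z}
\def\cS{\mathcal S}\def\cU{\mathcal U}\def\cV{\mathcal V}
\def\fP{\mathfrak P}\def\fB{\mathfrak B}\def\fD{\mathfrak D}
\def\fR{\mathfrak R}\def\fS{\mathfrak S}
\def\x{{\bm x}}\def\y{{\bm y}}\def\z{{\bm z}}\def\br{{\bm r}}
\def\bA{{\bm A}}\def\bB{{\bm B}}\def\bF{{\bm F}}\def\bG{{\bm G}}
\def\bI{{\bm I}}\def\bJ{{\bm J}}\def\bK{{\bm K}}\def\bM{{\bm M}}
\def\bO{{\bm O}}\def\bP{{\bm P}}\def\bQ{{\bm Q}}\def\bR{{\bm R}}
\def\bT{{\bm T}}\def\bX{{\bm X}}
\def\Ph{{\bm\Phi}}\def\Ps{{\bm\Psi}}\def\Sg{{\bm\Sigma}}
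\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Canonical Angle Preserving Property for Arbitrary Query Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometry of a Union of Subspaces (UoS) is recorded by the canonical angles between its members. Jiao, Li and Gu showed that a random projection to dimension $O(\varepsilon^{-2}\max\{d,\log L\})$ keeps the canonical angles among $L$ given subspaces of dimension at most $d$ within a factor $1\pm\varepsilon$. We prove that, for Gaussian projections and with the same order of dimension, one of the two subspaces may be arbitrary. With high probability the projection extends to all subspaces of dimension at most $d$, so that each canonical angle $\theta$ between any such subspace and any given one changes by at most $\varepsilon(\theta+\rho)$. Here $\rho\le1$ is the gap between the new subspace and the given collection, and the case $\rho=0$ is the earlier theorem. As a consequence, six standard distances from any subspace to the collection are preserved within a factor $1\pm\varepsilon$. The order of the dimension is optimal, and the term $\rho$ cannot be deleted.
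\end{abstract}

\section{Introduction}

High-dimensional data often concentrate near a few low-dimensional linear subspaces. Algorithms for clustering, detection and visualization exploit this Union of Subspaces (UoS) model, and their behavior is governed by the canonical angles between the subspaces. A dimensionality reduction method for such data should therefore keep these angles.

\subsection{Random Projection and Canonical Angles}

The lemma of \citet{JL} embeds $L$ points in dimension $O(\varepsilon^{-2}\log L)$ with relative error $\varepsilon$ in their distances. \citet{JLG} proved its counterpart for subspaces, the \emph{Canonical Angle Preserving} (CAP) property. Let $\cX_1,\dots,\cX_L\subset\R^N$ have dimensions at most $d$, and let $\Ph\in\R^{n\times N}$ be a random matrix with the Johnson--Lindenstrauss (JL) property, such as a Gaussian matrix. Their theorem says that if $n>c_1\varepsilon^{-2}\max\{d,\log L\}$, then with probability at least $1-{\rm e}^{-c_2\varepsilon^2n}$ the canonical angles $\theta_k$ satisfy
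\begin{equation}\label{eq:cap}
|\theta_k(\Ph\cX_j,\Ph\cX_i)-\theta_k(\cX_j,\cX_i)|\le\varepsilon\,\theta_k(\cX_j,\cX_i)\quad\text{for all }i,j,k.
\end{equation}

\subsection{Query Subspaces}

Inequality \eqref{eq:cap} concerns subspaces fixed before $\Ph$ is drawn. A learning algorithm also compares them with other subspaces, such as a candidate cluster center or a model fitted in an earlier round. We call these \emph{query subspaces}. They form a continuum and may depend on $\Ph$, so no union bound covers them. A query may even lie in the kernel of $\Ph$.

For points, this difficulty is resolved by \emph{terminal embeddings}. \citet{NN} strengthened the JL lemma, at no cost in the order of the dimension, by letting one of the two points range over all of $\R^N$. Their map is nonlinear, so it need not take a subspace to a subspace, and canonical angles of the image are then undefined. We ask whether the CAP property admits the same strengthening.

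\subsection{Contributions}

We answer this question for Gaussian projections. Under the same condition on $n$ and with the same form of probability bound, every subspace $\cZ\subset\R^N$ of dimension at most $d$ has a representative $\cZ'\subset\R^{n+d}$ such that
$$
|\theta_k(\cZ',\Ph\cX_i)-\theta_k(\cZ,\cX_i)|\le\varepsilon\big(\theta_k(\cZ,\cX_i)+\rho(\cZ)\big)\quad\text{for all }i,k,
$$
where $\rho(\cZ)\in[0,1]$ is the gap from $\cZ$ to the nearest $\cX_j$. For $\cZ=\cX_j$ we have $\rho(\cZ)=0$ and $\cZ'=\Ph\cX_j$, which gives \eqref{eq:cap}. For every other $\cZ$, all angles are correct to within $3\varepsilon$. We call this the \emph{terminal CAP property}.

We deduce a terminal version of the subspace Restricted Isometry Property (RIP), in which the error is purely relative. We also prove two lower bounds, valid for every method of compression. The order of the dimension is optimal, and deleting $\rho$ raises it to at least $d\log L/\log d$.

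\subsection{Organization and Notations}

Section~\ref{sec:pre} collects definitions and standard tools. Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:con} concludes. The lower bounds are proved in Appendix~\ref{app:lower}.

Matrices and vectors are bold, subspaces are calligraphic, and sets of matrices are in Fraktur. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\bA,\bB\rangle=\tr(\bA\tp\bB)$. A contraction is a matrix of operator norm at most one. The orthogonal projection onto $\cS$ is $\bP_\cS$. We regard $\R^n$ as the first $n$ coordinates of $\R^{n+d}$. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Preliminary}\label{sec:pre}

\begin{definition}
Let $\bm U,\bm V$ be orthonormal bases of nonzero subspaces $\cZ,\cX$. The canonical angles $\theta_k(\cZ,\cX)\in[0,\pi/2]$, $1\le k\le\min\{\dim\cZ,\dim\cX\}$, listed in increasing order, are the angles whose cosines are the singular values of $\bm U\tp\bm V$. The gap from $\cZ$ to $\cX$ is
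$$\rho(\cZ,\cX)=\max\{\dist(\z,\cX):\z\in\cZ,\ \|\z\|=1\}.$$
Given $\cX_1,\dots,\cX_L$, we put $\rho(\cZ)=\min_j\rho(\cZ,\cX_j)$.
\end{definition}

If $\dim\cZ\le\dim\cX$, the gap is the sine of the largest canonical angle. In the bases $\bm U,\bm V$, the quadratic form $\|\z-\x\|^2$ on $\cZ\times\cX$ has identity diagonal blocks and off-diagonal block $-\bm U\tp\bm V$. Its $k$-th smallest eigenvalue is thus $1-\cos\theta_k$, and the Courant--Fischer theorem gives
\begin{equation}\label{eq:cf}
\sqrt2\sin\frac{\theta_k}2=\min_{\substack{\mathcal E\subset\cZ\times\cX\\ \dim\mathcal E=k}}\ \max_{(\z,\x)\in\mathcal E\setminus\{\bm0\}}\frac{\|\z-\x\|}{(\|\z\|^2+\|\x\|^2)^{1/2}}.
\end{equation}

\begin{definition}\label{def:tcap}
Let $\cZ\mapsto\cZ'$ assign to each nonzero subspace of $\R^N$ of dimension at most $d$ a subspace of $\R^m$ of the same dimension. This map has the terminal CAP property for $\cX_1,\dots,\cX_L$ with accuracy $\varepsilon$ if
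\begin{equation}\label{eq:tcap}
|\theta_k(\cZ',\cX_i')-\theta_k(\cZ,\cX_i)|\le\varepsilon\big(\theta_k(\cZ,\cX_i)+\rho(\cZ)\big)\quad\text{for all }\cZ,i,k.
\end{equation}
\end{definition}

The \emph{Gaussian width} of a bounded set $\fS$ of matrices is $w(\fS)=\E\sup_{\bM\in\fS}|\langle\bG,\bM\rangle|$, where $\bG$ always denotes a matrix of the appropriate size with independent standard normal entries. Taking the convex hull does not change the width. We use the following facts, in which all distances are Frobenius distances. For the first four see \citet[Chapters 5, 7 and 8]{Ver}.

\begin{itemize}
\item[(F1)] \emph{Dudley's inequality.} If $\fS$ lies in the ball of radius $b$ about $\bm0$ and is covered by $\mathcal N(t)$ balls of radius $t$, then $w(\fS)\le C\int_0^b\sqrt{\log(2\mathcal N(t))}\,{\rm d}t$.
\item[(F2)] \emph{Sudakov--Fernique inequality.} If $f$ is a $\lambda$-Lipschitz matrix-valued map on $\fS$, then $\E\sup_{\bM\in\fS}\langle\bG,f(\bM)\rangle\le\lambda w(\fS)$.
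\item[(F3)] \emph{Concentration.} A $\lambda$-Lipschitz function of $\bG$ deviates from its mean by more than $u$ with probability at most $2{\rm e}^{-cu^2/\lambda^2}$. For a function of a Haar distributed matrix in $SO(m)$, the bound is $2{\rm e}^{-cmu^2/\lambda^2}$.
\item[(F4)] \emph{Talagrand's comparison inequality.} Let $\bm W$ be a random matrix such that $\mathbb P(|\langle\bm W,\bM\rangle|>u\|\bM\|_F)\le2{\rm e}^{-u^2/\lambda^2}$ for all $\bM$ and $u>0$. If $\fS$ lies in the unit ball, then $\sup_{\bM\in\fS}|\langle\bm W,\bM\rangle|\le C\lambda(w(\fS)+u)$ with probability at least $1-2{\rm e}^{-u^2}$.
\item[(F5)] \emph{The inequality of \citet{AY}.} The map $\bM\mapsto(\bM\bM\tp)^{1/2}$ is $\sqrt2$-Lipschitz.
\end{itemize}

\section{Terminal CAP Property of Gaussian Random Projection}\label{sec:main}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There are universal constants $c_1,c_2>0$ with the following property. Let $\cX_1,\dots,\cX_L\subset\R^N$ be nonzero subspaces of dimensions at most $d$, let $\varepsilon\in(0,1/2)$, and let $n>c_1\varepsilon^{-2}\max\{d,\log L\}$. Let $\Ph\in\R^{n\times N}$ have independent $\mathcal N(0,1/n)$ entries, and put $\cY_i=\Ph\cX_i$.

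With probability at least $1-{\rm e}^{-c_2\varepsilon^2n}$, for every nonzero subspace $\cZ\subset\R^N$ of dimension at most $d$ and every index $j$, there is an injective linear map $\bT:\cZ\to\R^{n+d}$ such that
\begin{equation}\label{eq:vec}
\big|\|\bT\z-\Ph\x\|-\|\z-\x\|\big|\le\frac{\varepsilon}{12}\big(\|\z-\x\|+\dist(\z,\cX_j)\big)
\end{equation}
for all $\z\in\cZ$ and $\x\in\bigcup_i\cX_i$, and
\begin{equation}\label{eq:ang}
|\theta_k(\bT\cZ,\cY_i)-\theta_k(\cZ,\cX_i)|\le\varepsilon\big(\theta_k(\cZ,\cX_i)+\rho(\cZ,\cX_j)\big)
\end{equation}
for all $i$ and all $k\le\min\{\dim\cZ,\dim\cX_i\}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

If $\cZ\subset\cX_j$, then \eqref{eq:vec} with $\x=\z$ forces $\bT=\Ph$ on $\cZ$. Choosing for each $\cZ$ an index $j$ of smallest gap therefore yields a map with the terminal CAP property and with $\cX_i'=\cY_i$. In particular, Theorem~\ref{thm:main} contains \eqref{eq:cap} for Gaussian matrices.

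For subspace distances, a suitable choice of $j$ absorbs the gap term. Let $f(\theta)$ be $\theta$, $\sin\theta$ or $2\sin(\theta/2)$. Between $d$-dimensional subspaces, $f(\theta_d)$ is respectively the Asimov, projection or spectral distance. Likewise $(\sum_kf(\theta_k)^2)^{1/2}$ is the geodesic, projection Frobenius-norm or Procrustes distance.

\begin{theorem}\label{thm:rip}
Let $D$ be one of these six distances, and let all $\cX_i$ have dimension $d$. In the setting of Theorem~\ref{thm:main}, after a change of $c_1,c_2$, the following holds with probability at least $1-{\rm e}^{-c_2\varepsilon^2n}$. For every $d$-dimensional $\cZ\subset\R^N$ there is a $d$-dimensional $\cZ'\subset\R^{n+d}$ with
$$(1-\varepsilon)D(\cZ,\cX_i)\le D(\cZ',\cY_i)\le(1+\varepsilon)D(\cZ,\cX_i)\quad\text{for all }i.$$
\end{theorem}
\begin{proof}
It suffices to obtain relative error $C\varepsilon$. We take $\cZ'=\bT\cZ$ for an index $j$ that depends only on $\cZ$ and $D$. Fix $i$, and write $\theta_k=\theta_k(\cZ,\cX_i)$ and $\psi_k=\theta_k(\cZ',\cY_i)$. On $[0,\pi/2]$ each $f$ is $1$-Lipschitz, $f(\theta)\ge2\theta/\pi$, and $f(\theta)^2$ is a Lipschitz function of $\cos\theta$.

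For the first three distances, let $j$ minimize $\rho(\cZ,\cX_j)$. Then $\rho(\cZ,\cX_j)\le\theta_d$, so \eqref{eq:ang} gives $|\psi_d-\theta_d|\le2\varepsilon\theta_d$, as needed.

For the other three, let $j$ minimize $\sum_k\sin^2\theta_k(\cZ,\cX_j)$. On $\cZ\times\cX_i$ consider the quadratic forms
$$A=\|\z-\x\|^2,\qquad A'=\|\bT\z-\Ph\x\|^2,\qquad B=\dist(\z,\cX_j)^2,$$
and let $\lambda_k$ denote the $k$-th smallest eigenvalue. By \eqref{eq:vec} we have $|A'-A|\le\varepsilon(A+B)$, and the choice of $j$ gives $\tr B\le\sum_k\theta_k^2$. Adding a positive semidefinite form raises all eigenvalues, by a total equal to its trace. Hence
$$\sum_{k\le d}|\lambda_k(A')-\lambda_k(A)|\le\varepsilon\sum_{k\le d}\lambda_k(A)+2\varepsilon\tr B\le3\varepsilon\sum_k\theta_k^2.$$
Here $\lambda_k(A)=1-\cos\theta_k$. By \eqref{eq:vec}, $\bT$ and $\Ph$ change lengths on $\cZ$ and $\cX_i$ by factors within $1\pm\varepsilon/6$. So \eqref{eq:cf} shows that $1-\cos\psi_k$ equals $\lambda_k(A')$ up to a factor $1\pm C\varepsilon$. Thus $\sum_k|\cos\psi_k-\cos\theta_k|\le C\varepsilon\sum_k\theta_k^2$, and $D^2$ has relative error at most $C\varepsilon$.
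\end{proof}

The next theorem applies to arbitrary maps, whether or not they arise from a matrix.

\begin{theorem}\label{thm:lower}
Let $N\ge Ld$.
\begin{enumerate}
\item[(a)] If $\varepsilon\le1/12$ and $L\ge\varepsilon^{-4}$, there are $L$ subspaces of dimension at most $d$ for which \eqref{eq:tcap} requires $m\ge c\varepsilon^{-2}\max\{d,\log L\}$.
\item[(b)] If $\varepsilon\le1/2$, $d\ge2$ and $L\ge d^2$, there are $L$ lines for which \eqref{eq:tcap} with $\rho(\cZ)$ deleted requires $m\ge c\,d\log L/\log d$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For example, take $L=2^d$ and fix $\varepsilon$. Theorem~\ref{thm:main} uses $O(d)$ dimensions, while purely relative error in all angles needs $\Omega(d^2/\log d)$.

\begin{remark}
The theorem of \citet{JLG} holds for every matrix with the JL property. Our proof uses rotation invariance, and we claim Theorem~\ref{thm:main} only for Gaussian matrices. The map $\bT$ solves a convex feasibility problem that involves the original subspaces, and we make no claim about running time.
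\end{remark}

\subsection{Related Works}

Subspace RIP for Gaussian matrices is due to \citet{LG} and \citet{LLG}, and \citet{XLG} derived it from near-isometry on the sums $\cX_i+\cX_j$. These results, like those of \citet{JLG}, treat subspaces given in advance. For point sets, the optimal dimension was studied by \citet{LN} and recently by \citet{Jain}.

Terminal embeddings were introduced by \citet{EFN}. \citet{MMMR} obtained distortion $1+\varepsilon$ in dimension $O(\varepsilon^{-4}\log L)$, and \citet{NN} reduced this to $O(\varepsilon^{-2}\log L)$. \citet{CIR} allowed infinite terminal sets. Applied to a union of subspaces, their result essentially gives the case $\dim\cZ=1$ of Theorem~\ref{thm:main}, and it is the closest earlier result that we know. From this line of work we borrow three devices: extra coordinates, convex duality, and recentering at a nearby terminal. \citet{MRSS} constructed terminal embeddings for polygonal curves. Their sketch must be a near-isometry on a family of subspaces of dimension $O(\ell\varepsilon^{-2})$, where $\ell$ is the complexity of the query.

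The new difficulty is that a single linear map must serve all directions of $\cZ$, and different directions can be close to different $\cX_i$. One could try to use near-isometry of $\Ph$ on sums of $d$ of the given subspaces. Such sums can have dimension $d^2$, so in our regime $\Ph$ need not even be injective on them. We use instead an average over the directions of a span, controlled by the covering bound of Lemma~\ref{lem:cover}.

\section{The Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Until Section~\ref{sec:finish}, $\cU=\cS_1\cup\dots\cup\cS_M$ is a union of subspaces of dimensions at most $q$, where $q\ge1$, and $\kappa=q+\log M$.

\subsection{Reducing to an Inequality for Balanced Families}

\begin{definition}
A finite family of triples $(\nu_a,\x_a,\z_a)$, with $\nu_a\in\R$ and $\x_a\in\cU$, is \emph{balanced} if the vectors $\z_a$ span a space of dimension at most $q$ and the residuals $\br_a=\x_a-\z_a$ satisfy
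$$\sum_a\nu_a\br_a\z_a\tp=\bm0.$$
\end{definition}

The weights may have either sign, like the equilibrium stresses of rigidity theory. Write $|\y|_\Phi=(\|\y\|^2+\|\Ph\y\|^2)^{1/2}$. All the probability in the proof is contained in the next lemma, which is proved in Section~\ref{sec:prob}.

\begin{lemma}\label{lem:master}
Let $\cU\subset\R^N$, $0<\eta\le1/8$ and $n\ge C\eta^{-2}\kappa$. With probability at least $1-{\rm e}^{-c\eta^2n}$, every balanced family satisfies
\begin{equation}\label{eq:master}
\sum_a\nu_a\big(\|\Ph\br_a\|^2-\|\br_a\|^2\big)\le\eta\sum_a|\nu_a|\,|\br_a|_\Phi\big(|\br_a|_\Phi+|\x_a|_\Phi\big).
\end{equation}
\end{lemma}

We first show that \eqref{eq:master} produces linear extensions.

\begin{lemma}\label{lem:ext}
Suppose that $0<\eta\le1/8$ and that \eqref{eq:master} holds for every balanced family. For each subspace $\cV\subset\R^N$ with $\dim\cV\le q$, there is a linear map $\bT_0:\cV\to\R^{n+\dim\cV}$ such that
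$$\big|\|\bT_0\z-\Ph\x\|-\|\z-\x\|\big|\le24\eta\big(\|\z-\x\|+2\|\x\|\big)\quad\text{for all }\z\in\cV,\ \x\in\cU.$$
\end{lemma}

\begin{proof}
\emph{Step 1: a convex problem.} Let $\Omega$ be the closed convex set of pairs $(\bA,\bQ)$, where $\bA:\cV\to\R^n$ is linear and $\bQ$ is a symmetric operator on $\cV$ with $\bQ\succeq\bA\tp\bA$. Such a pair defines $\bT_0\z=(\bA\z,(\bQ-\bA\tp\bA)^{1/2}\z)$, and
$$h(\z,\x):=\|\bT_0\z-\Ph\x\|^2=\langle\z,\bQ\z\rangle-2\langle\bA\z,\Ph\x\rangle+\|\Ph\x\|^2$$
is affine in $(\bA,\bQ)$. For $\z\in\cV$, $\x\in\cU$, $s=\pm1$ and $\gamma\in[8\eta,1]$, define the affine function
$$g=s\big(h(\z,\x)-\|\z-\x\|^2\big)-2\gamma\|\z-\x\|^2-\frac{4\eta^2}{\gamma}|\x|_\Phi^2.$$
We seek a point of $\Omega$ at which all these functions are nonpositive.

It is enough to show that every finite convex combination $\sum_ap_ag_a$ is nonpositive somewhere on $\Omega$. Indeed, suppose this is so, and take finitely many $g_a$ and $\delta>0$. If no point had $g_a<\delta$ for all $a$, separating the convex image of $\Omega$ from this open orthant would give a convex combination that is at least $\delta$ throughout $\Omega$. So the closed sets $\{g\le\delta\}$, $\delta>0$, have the finite intersection property. Finitely many of them cut out a compact set: taking $\x=\bm0$, $s=1$ and $\z$ in an orthonormal basis bounds $\tr\bQ$, and hence $\bA$. Thus all of them have a common point.

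\emph{Step 2: convex combinations.} Let $g_a$ correspond to $(\z_a,\x_a,s_a,\gamma_a)$, and let all $p_a>0$. If $\sum_ap_as_a\z_a\z_a\tp$ has an eigenvector $\bm u$ with negative eigenvalue, take $\bA=\bm0$ and $\bQ=t\bm u\bm u\tp$ with $t$ large. Otherwise put $\nu_a=p_a(s_a+\gamma_a)$, so that $|\nu_a|\le2p_a$ and
\begin{equation}\label{eq:B}
\bB:=\sum_a\nu_a\z_a\z_a\tp\succeq\sum_ap_a\gamma_a\z_a\z_a\tp.
\end{equation}
Then $\bB$ is invertible on the span of the $\z_a$. With $\bB^+$ its pseudoinverse, set
$$\bK=\Big(\sum_a\nu_a\x_a\z_a\tp\Big)\bB^+,\qquad\br_a=\x_a-\bK\z_a.$$
We have $\sum_a\nu_a\br_a\z_a\tp=\bm0$, so the family $(\nu_a,\x_a,\bK\z_a)$ is balanced. The same identity and \eqref{eq:B} give
\begin{align*}
\sum_a\nu_a\|\x_a-\z_a\|^2&=\sum_a\nu_a\|\br_a\|^2+\tr\big((\bK-\bI)\bB(\bK-\bI)\tp\big)\\
&\ge\sum_a\nu_a\|\br_a\|^2+\sum_ap_a\gamma_a\|\bK\z_a-\z_a\|^2.
\end{align*}
Since $\|\br_a\|^2\le2\|\x_a-\z_a\|^2+2\|\bK\z_a-\z_a\|^2$, it follows that
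$$\sum_ap_a(s_a+2\gamma_a)\|\x_a-\z_a\|^2\ge\sum_a\nu_a\|\br_a\|^2+\frac12\sum_ap_a\gamma_a\|\br_a\|^2.$$
Choose $\bA=\Ph\bK$ on $\cV$ and $\bQ=\bA\tp\bA$. Then $h(\z_a,\x_a)=\|\Ph\br_a\|^2$. Using the last display, then \eqref{eq:master} and $2\eta\le\gamma_a/4$, we obtain
\begin{align*}
\sum_ap_ag_a&\le\sum_a\nu_a\big(\|\Ph\br_a\|^2-\|\br_a\|^2\big)-\sum_ap_a\Big(\frac{\gamma_a}2|\br_a|_\Phi^2+\frac{4\eta^2}{\gamma_a}|\x_a|_\Phi^2\Big)\\
&\le-\sum_ap_a\Big(\frac{\sqrt{\gamma_a}}2|\br_a|_\Phi-\frac{2\eta}{\sqrt{\gamma_a}}|\x_a|_\Phi\Big)^2\le0.
\end{align*}

\emph{Step 3: choice of $\gamma$.} Fix a point at which all $g\le0$. Given $\z,\x$, put $b=\|\z-\x\|$ and $e=8\eta(b+|\x|_\Phi)$. Then
$$|h-b^2|\le2\gamma b^2+\frac{e^2}{16\gamma}\quad\text{for all }\gamma\in[8\eta,1].$$
If $b>e$, the choice $\gamma=e/b$ gives $|h-b^2|\le3eb$. If $b\le e$, the choice $\gamma=1$ gives $|h-b^2|\le3e^2$. In both cases $|\sqrt h-b|\le3e$. Finally, \eqref{eq:master} for the single triple $(1,\x,\bm0)$ gives $\|\Ph\x\|^2\le\frac53\|\x\|^2$, so $|\x|_\Phi\le2\|\x\|$.
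\end{proof}

\subsection{Covering the Subspaces Spanned by a Union}

In this subsection and the next, $\cU$ lies in $\R^m$ with $m$ arbitrary. Let $\fP_s$ be the set of orthogonal projections onto $s$-dimensional subspaces that have a basis in $\cU$. Such a basis may be arbitrarily ill-conditioned, so rounding its vectors does not give a net. We use a rank argument instead, in the spirit of the entrywise power method of \citet{Alon}.

\begin{lemma}\label{lem:cover}
For $0<\tau\le1$, the set $\fP_s$ has a $\tau\sqrt s$-net in the Frobenius norm with at most $M^s(180\tau^{-4})^{sq}$ elements.
\end{lemma}

\begin{proof}
Fix one of the $M^s$ choices of subspaces containing the $s$ basis vectors. The basis can then be written $\bX=[\bm U_1\bm\xi_1,\dots,\bm U_s\bm\xi_s]$, with fixed matrices $\bm U_l$ and variables $\bm\xi_l\in\R^q$. Rescale a column so that $\det(\bX\tp\bX)=1$. If two such bases have projections $\bP,\bP'$ and canonical angles $\theta_k$, then
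$$|\det(\bX\tp\bX')|=\prod_k\cos\theta_k\le\exp\Big(-\frac12\sum_k\sin^2\theta_k\Big)=\exp\Big(-\frac14\|\bP-\bP'\|_F^2\Big).$$
Let $u=\lceil64\tau^{-4}\rceil$ and $t=uq$. For fixed $\bX'$, the function $\det(\bX\tp\bX')^t$ is a polynomial that is homogeneous of degree $t$ in each $\bm\xi_l$. These polynomials lie in a space of dimension
$$H=\binom{t+q-1}{q-1}^s\le\big({\rm e}(u+1)\big)^{sq}\le{\rm e}^{2sq\sqrt u}\le{\rm e}^{t\tau^2s/4}.$$
Suppose that bases $\bX_0,\dots,\bX_H$ had projections at pairwise distances greater than $\tau\sqrt s$. The $(H+1)\times(H+1)$ matrix with entries $\det(\bX_\alpha\tp\bX_\beta)^t$ would have rank at most $H$. But its diagonal entries equal $1$ and its other entries are less than $1/H$ in absolute value, so it is invertible. Hence a maximal separated set, which is a net, has at most $H\le(180\tau^{-4})^{sq}$ elements.
\end{proof}

Define the following sets of matrices:
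\begin{align*}
\fP&=\{\bm0\}\cup\{\bP/s:\ s\ge1,\ \bP\in\fP_s\},\\
\fB_\ell&=\{\bM\bO:\ \bM\in\fP,\ \bO\in\R^{m\times\ell},\ \|\bO\|\le1\},\\
\fD&=\conv\fB_m,\\
\fD_\ell&=\{\bM\in\fD:\ \bM=\bM\tp,\ \operatorname{rank}\bM\le\ell\}.
\end{align*}
The set $\fD$ is convex, satisfies $\fD=-\fD$, and is closed under right multiplication by contractions. It contains $\fP$, and it contains $\x\y\tp$ whenever $\x\in\cU$ and $\|\x\|\|\y\|\le1$.

\begin{lemma}\label{lem:widths}
We have $w(\fP)\le C\sqrt\kappa$ and $w(\fD_\ell)\le C\sqrt{\kappa+\ell}$ for all $\ell\ge1$.
\end{lemma}

\begin{proof}
We first bound $w(\fB_\ell)$. Fix $s$, and consider the matrices $\bP\bO$ with $\bP\in\fP_s$ and $\bO\in\R^{m\times\ell}$ a contraction. Replacing $\bP$ by a net point $\bP'$ from Lemma~\ref{lem:cover} moves $\bP\bO$ by at most $\tau\sqrt s$. For fixed $\bP'$, the matrices $\bP'\bO$ lie in a ball of radius $\sqrt s$ in a space of dimension $s\ell$. That ball has a $\tau\sqrt s$-net with at most $(3/\tau)^{s\ell}$ elements.

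The matrices $\bP\bO/s$ therefore lie in the ball of radius $s^{-1/2}$ and are covered by $\exp(Cs(\kappa+\ell)\log({\rm e}/\tau))$ balls of radius $2\tau s^{-1/2}$. By (F1), their width is at most $C\sqrt{\kappa+\ell}$, uniformly in $s$. The corresponding supremum is an $s^{-1/2}$-Lipschitz function of $\bG$. By (F3), the probability that it exceeds its mean by $u$ for some $s$ is at most $\sum_{s\ge1}2{\rm e}^{-csu^2}$, which is at most $4{\rm e}^{-cu^2}$ for $u\ge C$. Hence $w(\fB_\ell)\le C\sqrt{\kappa+\ell}$. The same argument without $\bO$ gives $w(\fP)\le C\sqrt\kappa$.

Now let $\bM\in\fD_\ell$. Let $\bm V_+,\bm V_-\in\R^{m\times\ell}$ consist of orthonormal eigenvectors for its positive and negative eigenvalues respectively, padded with zero columns. Then $\bM_\pm:=\bM\bm V_\pm$ belong to $\conv\fB_\ell$, and
$$\bM=(\bM_+\bM_+\tp)^{1/2}-(\bM_-\bM_-\tp)^{1/2}.$$
Since $\fD_\ell=-\fD_\ell$, facts (F2) and (F5) give $w(\fD_\ell)\le2\sqrt2\,w(\fB_\ell)$.
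\end{proof}

\subsection{The Gaussian Width of Residual Matrices}

Let $\fR(\cU)$ be the set of matrices $\bR=\sum_a\nu_a\br_a\br_a\tp$ arising from balanced families with
\begin{equation}\label{eq:norm}
\sum_a|\nu_a|\,\|\br_a\|\big(\|\br_a\|+\|\x_a\|\big)\le1.
\end{equation}
This set lies in the Frobenius unit ball. Its members can have any rank.

\begin{lemma}\label{lem:R}
We have $w(\fR(\cU))\le C\sqrt\kappa$.
\end{lemma}

\begin{proof}
The balance condition gives two expressions for $\bR$:
\begin{equation}\label{eq:two}
\bR=\sum_a\nu_a\x_a\br_a\tp=\Sg_+-\Sg_--\sum_a\nu_a\z_a\z_a\tp,\qquad\Sg_\pm=\sum_{a:\,\pm\nu_a>0}|\nu_a|\x_a\x_a\tp.
\end{equation}
The first, with \eqref{eq:norm}, shows that $\bR\in\fD$. We use the second to split $\bR$ into pieces covered by Lemma~\ref{lem:widths}.

Let $\Sg$ be either of $\Sg_\pm$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. On the orthogonal complement of the span of the $\z_a$, the trace of $\Sg$ is at most $\sum_a|\nu_a|\|\br_a\|^2\le1$. Hence
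\begin{equation}\label{eq:tail}
\sum_{i>q}\sigma_i\le1.
\end{equation}
Put $\bF=\Sg(\bI+q\Sg)^{-1}$. Its $i$-th eigenvalue is at most $\min\{1/q,\sigma_i\}$, so $\tr\bF\le2$.

We claim that $\bF\in2\conv\fP$. This follows from the expected projection formula for determinantal sampling (see \citealp{DKM}), whose proof we recall. Write $q\Sg=\bX\bX\tp$, where the columns of $\bX$ lie in $\cU$. Let $\bX_I$ be the submatrix with columns indexed by $I$, and let $\bP_I$ project onto its column space. For symmetric $\bm H$, expansion in principal minors gives
$$\det\big(\bI+\bX\tp(\bI+t\bm H)\bX\big)=\sum_I\det\big(\bX_I\tp(\bI+t\bm H)\bX_I\big).$$
Terms with dependent columns vanish identically. Differentiating at $t=0$ and using that $\bm H$ is arbitrary, we get
$$q\bF=\bX(\bI+\bX\tp\bX)^{-1}\bX\tp=\sum_I\frac{\det(\bX_I\tp\bX_I)}{\det(\bI+\bX\tp\bX)}\,\bP_I.$$
So $\bF$ is a nonnegative combination of nonzero members of $\fP$. Each of these has trace one, so the coefficients sum to $\tr\bF\le2$. This proves the claim.

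Fix an ordered orthonormal eigenbasis of $\Sg$. Let $\bm\Pi_0$ project onto its first $2q$ vectors. For $l\ge1$, let $\bm\Pi_l$ project onto those with indices in $(2^lq,2^{l+1}q]$. Indices beyond $m$ are ignored. Since $\Sg=\bF+q\bF\Sg$, we have
$$\Sg=\bF+\sum_{l\ge0}\bF_l,\qquad\bF_l=\bF\,(q\Sg\bm\Pi_l).$$
All factors commute, so each $\bF_l$ is symmetric. By \eqref{eq:tail}, $\sigma_i\le1/(i-q)$ for $i>q$, and therefore $\|q\Sg\bm\Pi_l\|\le2^{1-l}$ for $l\ge1$. Thus
$$\bF_l\in2^{2-l}\fD_{2^lq}\quad(l\ge1),\qquad\widetilde\Sg:=\bF+\sum_{l\ge1}\bF_l\in6\fD,\qquad\operatorname{rank}(\Sg-\widetilde\Sg)\le2q.$$

Consider $\bm E=\bR-\widetilde\Sg_++\widetilde\Sg_-$. It is symmetric and belongs to $13\fD$. By the second expression in \eqref{eq:two}, its rank is at most $5q$. So $\bm E\in13\fD_{5q}$. Writing $\bR=\widetilde\Sg_+-\widetilde\Sg_-+\bm E$ and applying Lemma~\ref{lem:widths}, we conclude that
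$$w(\fR(\cU))\le4w(\fP)+2\sum_{l\ge1}2^{2-l}w(\fD_{2^lq})+13w(\fD_{5q})\le C\sum_{l\ge0}2^{-l}\sqrt{\kappa+2^lq}\le C\sqrt\kappa.\qedhere$$
\end{proof}

\subsection{Proof of Lemma~\ref{lem:master}}\label{sec:prob}

We symmetrize with an independent copy $\Ph'$ of $\Ph$. Define
$$\Ps=\begin{pmatrix}\Ph\\ \Ph'\end{pmatrix},\qquad\bJ=\begin{pmatrix}\bI_n&\bm0\\ \bm0&-\bI_n\end{pmatrix},\qquad\Xi(\Ps)=\sup_{\bR\in\fR(\Ps\cU)}|\langle\bJ,\bR\rangle|.$$
Here $\Ps\cU\subset\R^{2n}$ is again a union of $M$ subspaces of dimensions at most $q$. The function $\Xi$ is measurable, because the supremum over families of any fixed size is semialgebraic.

Let $\bO$ be Haar distributed in $SO(2n)$ and independent of $\Ps$. Then $\bO\Ps$ has the same law as $\Ps$, and $\fR(\bO\Ps\cU)=\bO\,\fR(\Ps\cU)\,\bO\tp$. Hence $\Xi(\Ps)$ has the same law as
$$\sup_{\bR\in\fR(\Ps\cU)}|\langle\bO\tp\bJ\bO,\bR\rangle|.$$
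For fixed $\bM$, the function $\bO\mapsto\langle\bO\tp\bJ\bO,\bM\rangle$ is $2\|\bM\|_F$-Lipschitz. It has mean zero because $\tr\bJ=0$. By (F3), the matrix $\bO\tp\bJ\bO$ satisfies the hypothesis of (F4) with $\lambda=C/\sqrt n$. Apply (F4) and Lemma~\ref{lem:R} conditionally on $\Ps$, and integrate the tail bound. This gives
\begin{equation}\label{eq:mom}
(\E\,\Xi^p)^{1/p}\le C\sqrt{(\kappa+p)/n}\quad\text{for all }p\ge2.
\end{equation}

A linear image of a balanced family is balanced. Rescaling the weights to meet \eqref{eq:norm}, we see that every balanced family for $\cU$ satisfies
$$\sum_a\nu_a\big(\|\Ph\br_a\|^2-\|\Ph'\br_a\|^2\big)\le\Xi\sum_a|\nu_a|\,\|\Ps\br_a\|\big(\|\Ps\br_a\|+\|\Ps\x_a\|\big).$$
Fix $\Ph$ and the family, and take the expectation $\E'$ over $\Ph'$. The left side becomes the left side of \eqref{eq:master}. For the right side, $\E'\|\Ph'\y\|^4\le3\|\y\|^4$ implies $(\E'\|\Ps\y\|^4)^{1/2}\le\sqrt3\,|\y|_\Phi^2$. By H\"older's inequality,
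$$\E'\big[\Xi\,\|\Ps\br\|\,\|\Ps\y\|\big]\le\sqrt3\;\overline\Xi\,|\br|_\Phi|\y|_\Phi,\qquad\overline\Xi:=(\E'\,\Xi^2)^{1/2}.$$
The quantity $\overline\Xi$ depends on $\Ph$ but not on the family. So \eqref{eq:master} holds for all balanced families at once whenever $\sqrt3\,\overline\Xi\le\eta$.

By Jensen's inequality, $\overline\Xi$ also satisfies \eqref{eq:mom}. Take $p=c\eta^2n$ with $c$ small. If $n\ge C\eta^{-2}\kappa$ with $C$ large, then $p\ge2$ and $(\E\,\overline\Xi^{\,p})^{1/p}\le\eta/(\sqrt3\,{\rm e})$. Markov's inequality gives $\mathbb P(\sqrt3\,\overline\Xi>\eta)\le{\rm e}^{-p}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

Put $\beta=\varepsilon/12$ and $\eta=\beta/72$. Apply Lemma~\ref{lem:master} to $\cU=\bigcup_{i,j}(\cX_i+\cX_j)$, with $q=2d$ and $M=L^2$. For suitable $c_1,c_2$, its conclusion holds with probability at least $1-{\rm e}^{-c_2\varepsilon^2n}$. The rest of the argument is deterministic.

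Given $\cZ$ and $j$, let $\bT_0$ be the map of Lemma~\ref{lem:ext} for $\cV=\bP_{\cX_j^\perp}\cZ$, which has dimension at most $d$. Define
$$\bT\z=\Ph\bP_{\cX_j}\z+\bT_0\bP_{\cX_j^\perp}\z.$$
For $\z\in\cZ$ and $\x\in\cX_i$, put $\bm v=\bP_{\cX_j^\perp}\z$ and $\y=\x-\bP_{\cX_j}\z\in\cU$. Then
$$\bm v-\y=\z-\x,\qquad\bT_0\bm v-\Ph\y=\bT\z-\Ph\x,\qquad\|\y\|\le\|\z-\x\|+\dist(\z,\cX_j).$$
Lemma~\ref{lem:ext} bounds the error by $72\eta(\|\z-\x\|+\dist(\z,\cX_j))$, which is \eqref{eq:vec}.

Setting $\x=\bm0$ or $\z=\bm0$ in \eqref{eq:vec} shows that $\bT$ on $\cZ$ and $\Ph$ on $\cX_i$ change lengths by factors in $[1-2\beta,1+2\beta]$. So $(\z,\x)\mapsto(\bT\z,\Ph\x)$ is a linear bijection from $\cZ\times\cX_i$ to $\bT\cZ\times\cY_i$. Let $R$ be the ratio in \eqref{eq:cf} at $(\z,\x)$, let $R'$ be the ratio at its image, and let $\rho=\rho(\cZ,\cX_j)$. By \eqref{eq:vec},
$$\frac{(1-\beta)R-\beta\rho}{1+2\beta}\le R'\le\frac{(1+\beta)R+\beta\rho}{1-2\beta}.$$
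Both bounds increase with $R$, so they pass through the minimum and maximum in \eqref{eq:cf}. With $\theta_k=\theta_k(\cZ,\cX_i)$ and $\psi_k=\theta_k(\bT\cZ,\cY_i)$, this gives
$$\Big|\sqrt2\sin\frac{\psi_k}2-\sqrt2\sin\frac{\theta_k}2\Big|\le6\beta\sqrt2\sin\frac{\theta_k}2+2\beta\rho\le6\beta(\theta_k+\rho).$$
The derivative of $\sqrt2\sin(\theta/2)$ is at least $1/2$ on $[0,\pi/2]$. Hence $|\psi_k-\theta_k|\le12\beta(\theta_k+\rho)$, which is \eqref{eq:ang}. \qed

\section{Conclusion}\label{sec:con}

A Gaussian projection to dimension $O(\varepsilon^{-2}\max\{d,\log L\})$ retains more than the internal geometry of $L$ subspaces. After $d$ coordinates are added, every subspace of dimension at most $d$ can be placed among their images with all canonical angles nearly correct. The error reduces to that of the CAP property as the query approaches the collection, and it is purely relative for six standard distances. We leave open whether the same dimension suffices for Bernoulli matrices or for matrices with fast multiplication.

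\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the usual volume bound: for any seminorm on $\R^m$, a ball of radius $b$ contains at most $(1+2b/\delta)^m$ points at pairwise distances at least $\delta$.

\emph{Part (a).} We give one collection for each term of the maximum. The first argument is that of \citet{Welch}. Take $L$ mutually orthogonal subspaces of dimension $d$. By \eqref{eq:tcap}, every canonical angle between the images of two of them has cosine at most $2\varepsilon$. For $\bm S=\sum_i\bP_{\cX_i'}$ we get
$$(Ld)^2=(\tr\bm S)^2\le m\tr\bm S^2\le m(Ld+4L^2d\varepsilon^2),$$
so $m\ge d/(5\varepsilon^2)$.

The second argument uses the sparse vectors of \citet{LN}. Take the coordinate lines $\cX_i={\rm span}(\bm e_i)$, and let $\y_i$ be a unit vector spanning $\cX_i'$. Put $s=\lfloor(12\varepsilon)^{-2}\rfloor\ge1$ and $\alpha=s^{-1/2}$. For each $s$-element set $I\subset\{1,\dots,L\}$, let $\bm u_I$ be a unit vector spanning the image of the line through $\sum_{i\in I}\bm e_i$. Angles change by at most $3\varepsilon\le\alpha/4$. So $|\langle\bm u_I,\y_i\rangle|$ lies in $[3\alpha/4,5\alpha/4]$ for $i\in I$, and is at most $\alpha/4$ otherwise.

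In the seminorm $\max_i|\langle\cdot,\y_i\rangle|$, the vectors $\bm u_I$ thus have size at most $5\alpha/4$ and pairwise distances at least $\alpha/2$. Since $s\le\sqrt L$, we get $6^m\ge\binom Ls\ge L^{s/2}$. Hence $m\ge c\varepsilon^{-2}\log L$.

\emph{Part (b).} Keep the coordinate lines and the notation $\y_i$. For $1\le|I|\le d$, let $\cZ_I={\rm span}\{\bm e_i:i\in I\}$. Without the gap term, zero angles stay zero and right angles stay at least $\pi/4$. So $\y_i\in\cZ_I'$ for $i\in I$, and $\dist(\y_i,\cZ_I')\ge1/2$ for $i\notin I$.

Let $s=\lfloor d/2\rfloor$, and put $\bm v_I=\sum_{i\in I}\y_i$ for $|I|=s$, so that $\|\bm v_I\|\le s$. For distinct such sets $I,J$, pick $i\in I\setminus J$. Then
$$\bm v_I-\bm v_J\in\y_i+\cZ'_{(I\cup J)\setminus\{i\}},$$
so $\|\bm v_I-\bm v_J\|\ge1/2$. Therefore $(1+4s)^m\ge\binom Ls\ge L^{s/2}$, which gives $m\ge c\,d\log L/\log d$. \qed

\end{document}
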